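# Which Tree Is Best for Noisy-Query Search? A Dimension-Free Answer for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which binary space-partitioning tree to use when a query is a data point perturbed by isotropic Gaussian noise and the search visits a single leaf. For every log-concave distribution on $\mathbb R^D$, we determine, up to a constant factor, the least miss probability of a balanced tree with a given candidate budget. It is an explicit function of the covariance spectrum. The principal-axis, two-means and max-margin trees of the distribution attain it at every depth and noise level. The *kd*-tree and the random-projection tree can lose a factor of order $\sqrt D$.

We also treat log-concave mixtures with weights at least $1/K$, for budgets below a fixed inverse power of $K$. No separation is assumed. The two-means tree and a variant of the max-margin tree stay within a factor $K^{O(1)}$ of every balanced tree, while the median principal-axis tree can be arbitrarily worse. Finally, for log-concave data and an independent query from the same distribution, one leaf of the principal-axis tree gives a constant-factor approximate nearest neighbor with probability 0.99.

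## 1 Nearest-neighbor search with noisy queries

A binary space-partitioning tree (BSP-tree) divides $\mathbb R^D$ recursively by hyperplanes. Each internal node $A$ is a convex region carrying a function $\xi_A(x)=\langle w_A,x\rangle+b_A$ with $\|w_A\|=1$. The simplest way to use such a tree is *defeatist search*.

> **Algorithm 1** Defeatist search
>
> **Input:** tree $T$, stored set $S$, query $q$
> 1. Start at the root. At each internal node $A$, move to the child selected by the sign of $\xi_A(q)$.
> 2. Among the points of $S$ in the leaf reached, return the one closest to $q$.

Ram and Gray [1] asked which splitting rule serves this algorithm best. Their error bounds improve with the quantization performance and the margins of the tree. In their experiments, the principal-axis (*PA*), two-means (*2M*) and max-margin (*MM*) trees beat the *kd*-tree and the random-projection (*RP*) tree. Upper bounds alone, however, cannot rank trees. They also cannot exclude a much better tree that accepts poor early splits in order to create good later ones. Settling the question requires a lower bound for all competing trees on the same data.

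We prove such a bound in the following model. A stored point $X$ is drawn from a distribution $\mu$, independently of the tree. The query is $X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. The *miss probability* and the *candidate fraction* of a finite tree are

$$\mathrm{err}_T(\sigma)=\Pr(X\text{ and }X+\sigma Z\text{ lie in different leaves}),\qquad \mathrm{cand}(T)=\sum_{\text{leaves }A}\mu(A)^2 .$$

The second quantity is the expected fraction of the data that shares a leaf with $X$. It equals $2^{-l}$ for a median tree of depth $l$. Splits are computed from $\mu$, except in Proposition 5.1, which treats a *PA*-tree built from a sample.

Section 2 reviews earlier work. Our contributions are the following.

- In Section 3 we show that, for log-concave $\mu$ with covariance eigenvalues $\lambda_j$ and for $\ell\ge\log 2$, the least miss probability of a balanced tree with $\mathrm{cand}(T)\le e^{-\ell}$ is
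$$\Theta\Big(\min\Big\{1,\ \sigma\sum_j\big(s^{-1}-\lambda_j^{-1/2}\big)_+\Big\}\Big),\qquad\text{where }s\text{ solves }\sum_j\log_+\frac{\sqrt{\lambda_j}}{s}=\ell .$$
The constants depend only on the balance parameter. For mixtures with weights at least $1/K$ and $\ell\ge\log2+C_0\log K$, the hardest component gives the answer up to a factor $K^{O(1)}$.
- In Section 4 we identify rules that attain this optimum (Table 1). The link between quantization and search is that an optimal two-means split has a large margin for *every* density with finite variance.
- In Section 5 we turn to the distance error studied in [1]. For log-concave data and queries drawn independently from the same distribution, the *PA*-tree has bounded distance error with probability 0.99. The bound does not depend on the dimension, the spectrum or the number of points.

| Tree | Log-concave data | Mixtures with weights $\ge1/K$ |
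|---|---|---|
| *2M*-tree | $O(1)$ | $K^{O(1)}$ |
| *MM\**-tree (Section 4) | $O(1)$ | $K^{O(1)}$ |
| *PA* direction, two-means threshold | $O(1)$ | $K^{O(1)}$ |
| *MM*-tree (hinge loss) | $O(1)$ | not determined here |
| *PA*-tree (median threshold) | $O(1)$ | unbounded for $K=2$ |
| *kd*-tree, *RP*-tree | $\Omega(\sqrt D)$ at fixed depth | $\Omega(\sqrt D)$ at fixed depth |

Table 1: **Worst-case ratio of the miss probability to that of the best balanced tree with the same candidate budget**, under the conditions of Theorem 3.1.

## 2 Search, quantization and log-concavity

**Search.** Dasgupta and Sinha [2] bound the failure probability of randomized trees for arbitrary data and queries. Bazzani and Dasgupta [3] analyze *kd*-trees on uniform and related distributions, including queries planted near a data point. Abdullah et al. [4] analyze a modified *PA*-tree on noisy data from a low-dimensional subspace. These results concern particular constructions.

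The work closest to ours in aim is that of Khanna, Padaki and Waingarten [5], who seek to compete with the best balanced halfspace tree. They show that finding one good balanced cut is NP-hard in general. When an error-free tree exists, the marginals are Gaussian-like and the dimension is polylogarithmic, they learn a structure with query time $o(nD)$. They allow more general queries than we do. For our query model we obtain a multiplicative comparison for the standard trees, without assuming that an error-free tree exists.

**Vector quantization.** Dasgupta and Freund [6] and Verma et al. [7] bound the progress made by a split in terms of intrinsic dimension, and [1] builds on such bounds. We call the decrease in quantization error the *gain* of a split. If the two sides have relative masses $p,1-p$ and their centroids are at distance $\Delta$, the gain is $p(1-p)\Delta^2$.

Our bounds involve the reverse water-filling function of Gaussian rate-distortion theory. Logarithms are natural. For a distribution with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$, put

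$$R(u)=\sum_j\log_+\frac{\sqrt{\lambda_j}}u,\qquad N(u)=\#\{j:\lambda_j>u^2\}.$$

**Definition 2.1.** *For $h\ge0$, let $s(h)\le\sqrt{\lambda_1}$ solve $R(s(h))=h$. The **search cost** at level $\ell$ is*

$$W(\ell)=\int_0^\ell\frac{dh}{s(h)}=\sum_j\Big(\frac1{s(\ell)}-\frac1{\sqrt{\lambda_j}}\Big)_+ .$$

The two expressions agree because $R'(u)=-N(u)/u$. For identity covariance, $W(\ell)=D(e^{\ell/D}-1)$. For $x\ge0$, the definitions give

$$R(ue^{-x})\ge R(u)+xN(u),\qquad s(h+x)\ge e^{-x}s(h).\tag{1}$$

For $\ell\ge\log2$ we also have

$$s(\ell)W(\ell)\ge\tfrac12,\qquad W(\ell+x)\le2e^xW(\ell),\qquad \ell-R(e\,s(\ell))\ge s(\ell)W(\ell).\tag{2}$$

The first two bounds follow by integrating the second bound in (1). The third follows term by term from $\min(1,y)\ge1-e^{-y}$.

**Log-concave distributions.** All distributions below have densities. Log-concavity is preserved by taking marginals, by restricting to a convex set, and by conditioning on the value of a marginal. The recent proof of the Kannan–Lovász–Simonovits conjecture [8] shows that a hyperplane is a near-optimal *single* cut of such a distribution. This does not directly compare whole trees, since different trees create different nodes.

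We use the following known facts, in which the constants are absolute and $\mathrm{Ent}$ is differential entropy.

- **(F1)** [9, 10] A log-concave real variable $\xi$ with standard deviation $\tau$, density $f$ and distribution function $F$ satisfies $c\min(F,1-F)/\tau\le f\le1/\tau$ and $\Pr(|\xi-\mathbb E\xi|\ge r\tau)\le e^{1-r}$.
- **(F2)** [11] Under a log-concave distribution, a polynomial $P$ of degree at most two satisfies $\|P\|_{L^{16}}\le C\|P\|_{L^2}$.
- **(F3)** A log-concave density $f$ on $\mathbb R^r$ with covariance $\Sigma$ satisfies $0\le\mathrm{Ent}(f)+\log\sup f\le r$ [12] and $|\mathrm{Ent}(f)-\frac12\log\det\Sigma|\le Cr$. The lower bound on the entropy in the last inequality is the slicing theorem of Klartag and Lehec [13].
- **(F4)** (Letwin [14, Theorem 1.2].) If $U$ is log-concave with mean zero and identity covariance, then $\mathrm{Var}\langle MU,U\rangle\le8\|M\|_F^2$ for symmetric $M$. Up to the constant, this also follows from [8].

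Suppose that a log-concave $\xi$ has standard deviation at most $\tau$ and takes each sign with probability at least $a$. Then

$$\Pr(|\xi|\le\gamma)\ge ca\min(1,\gamma/\tau).\tag{3}$$

Indeed, either this probability exceeds $a/2$, or $\min(F,1-F)\ge a/2$ throughout $[-\gamma,\gamma]$ and (F1) applies.

## 3 Optimality guarantees for BSP-tree search

Write $\mu_A$ for $\mu$ conditioned on $A$, and $p_A\le1/2$ for the $\mu_A$-mass of the smaller child of $A$. As in [1], a split is *$\omega$-balanced* if $p_A\ge\alpha:=(1-\omega)/2$. We fix $\omega\in[0,1)$. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on $\omega$.

A distribution with positive density admits no empty margin, so we measure how much mass lies near a split.

**Definition 3.1.** *The **width** of a node is $\Gamma(A)=\sup_{\|w\|=1}1/\|f_{A,w}\|_\infty$, where $f_{A,w}$ is the density of $\langle w,X\rangle$ under $\mu_A$. Let $\varphi(x)=x+x^2$ and $0<\kappa\le1$. The split at $A$ has a **$\kappa$-large margin** if*

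$$\mu_A(|\xi_A|\le\gamma)\le p_A\,\varphi\Big(\frac{\gamma}{\kappa\Gamma(A)}\Big)\qquad\text{for all }\gamma>0 .$$

**Theorem 3.1.** *Consider a distribution $\mu$ on $\mathbb R^D$ and a level $\ell$ with the following conditions:*

*(C1) $\mu=\sum_i\pi_i\mu_i$, where each $\mu_i$ is log-concave and each weight satisfies $\pi_i\ge1/K$.*

*(C2) $\ell\ge\log2+C_0\log K$.*

*Let $W=\max_iW_i(\ell)$, where $W_i$ is the search cost of $\mu_i$. Then for every $\sigma>0$:*

*(a) Every $\omega$-balanced tree $T$ with $\mathrm{cand}(T)\le e^{-\ell}$ satisfies*
$$\mathrm{err}_T(\sigma)\ge cK^{-C_0-1}\min(1,\sigma W).$$

*(b) Every tree $T$ that has $\kappa$-large margins and splits only nodes of mass at least $e^{-\ell}$ satisfies*
$$\mathrm{err}_T(\sigma)\le C\kappa^{-1}K^{5/2}\min(1,\sigma W).$$

The tree in (a) may be designed with full knowledge of $\mu$, $\ell$ and $\sigma$. The margin condition in (b) concerns one node at a time and does not involve $\sigma$. Greedy construction therefore suffices.

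**Corollary 3.1.** *Assume (C1) and (C2). Let $T$ be a finite tree with $\kappa$-large margins that splits exactly the nodes of mass greater than $e^{-\ell}$. Then $\mathrm{cand}(T)\le e^{-\ell}$. For every $\sigma>0$ and every $\omega$-balanced $T'$ with $\mathrm{cand}(T')\le e^{-\ell}$,*
$$\mathrm{err}_T(\sigma)\le C\kappa^{-1}K^{C}\,\mathrm{err}_{T'}(\sigma).$$

The proof of Theorem 3.1 uses two results. The first says that a heavy node is wide, however it was formed.

**Lemma 3.1.** *If $\nu$ is log-concave and $A$ is convex with $\nu(A)\ge e^{-h}$, then $\sqrt{\lambda_1(\nu_A)}\ge c\,s(h)$, where $s$ is computed from $\nu$. Under (C1), a convex set with $\mu(A)\ge e^{-h}$ satisfies*
$$\frac1{\Gamma(A)}\le CK^{3/2}\sum_i\frac1{s_i(h)}.$$

*Proof.* The first claim is trivial for $h=0$. Otherwise put $s=s(h)$ and $k=N(s)\ge1$. By (F3), the marginal of $\nu$ on its top $k$ eigenvectors has density at most $C^k\prod_{j\le k}\lambda_j^{-1/2}=(C/s)^ke^{-h}$. The same marginal of $\nu_A$ thus has density at most $(C/s)^k$, and hence entropy at least $k\log(s/C)$. That entropy is also at most $\frac k2\log(C\lambda_1(\nu_A))$, which proves the first claim.

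For the second, write $\mu_A=\sum_i\rho_i(\mu_i)_A$, omitting terms of weight zero. Since $\mu_i(A)\ge\rho_ie^{-h}$, the first claim and (1) show that $(\mu_i)_A$ has standard deviation at least $c\rho_is_i(h)$ along its principal axis $v_i$.

A uniform unit vector $w$ in the span of these at most $K$ axes satisfies $\Pr(|\langle w,v_i\rangle|\le\epsilon)\le C\epsilon\sqrt K$. Hence some $w$ has $|\langle w,v_i\rangle|\ge cK^{-3/2}$ for all $i$. Along this $w$, component $i$ has standard deviation at least $cK^{-3/2}\rho_is_i(h)$. Summing the density bounds from (F1) with weights $\rho_i$ completes the proof. ☐

The second result is the main step. It bounds how finely any tree, balanced or not, can divide the data while cutting only wide nodes.

**Theorem 3.2.** *Let $\nu$ be log-concave and let $T$ be any finite BSP-tree. Let $H_\nu(T)$ be the entropy of the leaf containing $X\sim\nu$, and let $\tau_A$ be the standard deviation of $\xi_A$ under $\nu_A$. Then for every $u>0$,*
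$$H_\nu(T)\le R(u)+C\sum_{A\text{ internal}}\nu(A)\min\Big(1,\frac u{\tau_A}\Big),$$
*where $C$ is absolute and nodes of $\nu$-mass zero are ignored.*

The coefficient of $R(u)$ must be exactly one for our purpose. Since $W$ can grow exponentially, a constant-factor loss in the entropy would become an unbounded loss in the miss probability. The proof is in Appendix A.

*Proof of Theorem 3.1(b).* Put $h_A=\log(1/\mu(A))$. Passing from $A$ to either child increases this quantity by at least $p_A$. The intervals $[h_A,h_A+p_A)$ along a path are therefore disjoint. Since $1/s_i$ is increasing, (2) gives

$$\sum_{A\text{ on a path}}\frac{p_A}{s_i(h_A)}\le W_i(\ell+\tfrac12)\le4W_i(\ell).\tag{4}$$

By Lemma 3.1, (4) and (2), both $\sum_A\mu(A)p_A/\Gamma(A)$ and $\max_A1/\Gamma(A)$ are at most $B:=CK^{5/2}W$, where $A$ ranges over internal nodes.

If $\sigma B\ge\kappa$, the claim is trivial. Otherwise $\sigma\le\kappa\Gamma(A)$ at every internal node. A miss requires $|\xi_A(X)|\le\sigma|\langle w_A,Z\rangle|$ at some node $A$ containing $X$. Hence

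$$\mathrm{err}_T(\sigma)\le\sum_A\mu(A)p_A\,\mathbb E\,\varphi\Big(\frac{\sigma|\langle w_A,Z\rangle|}{\kappa\Gamma(A)}\Big)\le\frac{2\sigma}\kappa\sum_A\frac{\mu(A)p_A}{\Gamma(A)}\le\frac{2\sigma B}{\kappa}.$$

Together with $\mathrm{err}_T\le1$, this proves (b). ☐

*Proof of Theorem 3.1(a).* Let $\nu$ be a component whose search cost is $W$. Then $\nu\le K\mu$. We compute $R$, $s$, $W(\cdot)$ and $\tau_A$ from $\nu$, and ignore $\nu$-null nodes.

Let $M$ be the $\nu$-mass of the set $\mathcal M$ of points within distance $\sigma$ of some hyperplane on their own path. The noise carries such a point across that hyperplane with probability at least $1/7$. So $\mathrm{err}_T(\sigma)\ge M/(7K)$, and it remains to bound $M$ from below.

Call an internal node *skewed* if one child has $\nu_A$-mass below $\alpha/2$. The relative entropy of the leaf distribution under $\nu$ with respect to that under $\mu$ is at most $\log K$. By the chain rule and Pinsker's inequality, each skewed node contributes at least $\nu(A)\alpha^2/2$ to it. Thus

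$$\sum_{A\text{ skewed}}\nu(A)\le C\log K.\tag{5}$$

Let $A^\circ$ be the set of points of $A$ farther than $\sigma$ from the hyperplanes of all proper ancestors of $A$. This set is convex. Call an internal node *bad* if $\nu_A(A^\circ)<1-\alpha/4$, or if it is not skewed and $\tau_A<\sigma$.

A bad node has $\nu_A(\mathcal M)\ge c$, by definition in the first case and by (3) in the second. The union $U$ of the topmost bad nodes therefore has $\nu(U)\le CM$. We may assume $\nu(U)\le1/4$, since otherwise $M\ge c$ and we are done.

Call an internal node *regular* if it is neither skewed nor bad. At a regular node, $\nu_{A^\circ}$ is log-concave and gives each child mass at least $\alpha/4$. It also gives $\xi_A$ standard deviation at most $2\tau_A$. By (3), the set $A^\circ\cap\{|\xi_A|\le\sigma\}$ has $\nu$-mass at least $c\nu(A)\sigma/\tau_A$. These sets are disjoint subsets of $\mathcal M$, so

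$$\sum_{A\text{ regular}}\frac{\nu(A)}{\tau_A}\le\frac{CM}\sigma.\tag{6}$$

Form a new tree $T'$ by replacing the subtree at each topmost bad node with the median *PA*-tree of $\nu$, grown until its leaves have $\nu$-mass at most $e^{-\ell}$. Apply Lemma 3.1 and (4) to $\nu$. They show that the new internal nodes contribute at most $C\nu(U)W\le CMW$ to $\sum_A\nu(A)/\tau_A$.

The leaves of $T'$ satisfy $\sum_A\nu(A)^2\le(K^2+\frac14)e^{-\ell}$. Jensen's inequality then gives $H_\nu(T')\ge\ell-2\log K-\frac14$. Theorem 3.2, with (5) and (6), now yields

$$\ell-2\log K-\tfrac14\le R(u)+C_1\log K+CuM(1/\sigma+W).$$

Set $C_0=C_1+2$, $\ell'=\ell-C_0\log K\ge\log2$ and $u=e\,s(\ell')$. By (2), $\ell'-R(u)-\frac14\ge\frac12s(\ell')W(\ell')$ and $W\le2K^{C_0}W(\ell')$. Therefore

$$M\ge cK^{-C_0}\frac{\sigma W}{1+\sigma W}.\qquad\text{☐}$$

**Explanation of the conditions in Theorem 3.1.** Condition (C1) allows the components to overlap and to have unrelated shapes and scales. Condition (C2) forces the tree to cut inside components. A shallower tree may only need to separate distant clusters, which can cost arbitrarily little. For $K=1$, the condition covers every depth.

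Balance cannot be dropped from (a). Take a standard Gaussian in very high dimension and test $x_1>t$, $x_2>t,\dots$ in turn, where $\Pr(x_1>t)=e^{-\ell}$. Stop when the remaining mass is at most $e^{-\ell}$. As $\sigma\to0$, the miss probability is $O(\sigma\sqrt\ell)$, whereas $W\ge\ell$. This tree has depth exponential in $\ell$.

**Relation to exact search.** Suppose that $X$ is stored with $n-1\ge1$ further independent samples. The probability that Algorithm 1 fails to return the exact nearest neighbor differs from $\mathrm{err}_T(\sigma)$ by at most the probability that $X$ is not that neighbor. The latter is at most

$$\sum_i\pi_i(C\sigma/u_i)^{N_i(u_i)},\qquad u_i=s_i(\log n).$$

To see this, note that a point $y$ is closer to the query than $X$ with probability at most $e^{-\|y-X\|^2/8\sigma^2}$. Integrate this against the marginal density bound in the proof of Lemma 3.1, and sum over the stored points.

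## 4 Large margin BSP-trees

We now check Definition 3.1 for specific rules. The *2M*-tree uses an optimal two-means split. The *two-means threshold* in a given direction is the midpoint of the optimal two-means centers of the projected data. Optimizing the threshold along a cheaply chosen direction is in the spirit of a closing suggestion in [1].

The *MM*-tree of [1] minimizes $\frac12\|w\|^2+C'\,\mathbb E_{\mu_A}(1-|\langle w,X\rangle+b|)_+$ over $\omega$-balanced splits, where $C'>0$ is a regularization parameter. We also use a parameter-free variant, related to minimum-density hyperplanes [15]. The *MM\*-tree* chooses an $\omega$-balanced split that maximizes the soft margin $\inf_{\gamma>0}\gamma/\mu_A(|\xi_A|\le\gamma)$ to within a factor of two.

**Theorem 4.1.** *Under (C1), the following splits have $\kappa$-large margins:*

*(i) the MM\* split, with $\kappa=\alpha/4$;*

*(ii) the 2M split, with $\kappa=1/64$;*

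*(iii) the principal axis with the two-means threshold, with $\kappa=c/\sqrt K$;*

*(iv) for $K=1$, every $\omega$-balanced split with $\tau_A^2\ge\eta\lambda_1(\mu_A)$, with $\kappa=c\sqrt\eta$. This includes the median PA split, with $\eta=1$, and every minimizer of the MM objective, with $\eta=c$ for all $C'$.*

*Each of these rules produces a finite tree when stopped at mass $e^{-\ell}$. Under (C2), Corollary 3.1 therefore applies to all of them.*

Parts (ii) and (iii) rest on the next lemma, which needs no log-concavity. Its proof is an exchange argument of the kind used to study Hartigan's method [16].

**Lemma 4.1.** *Let a real variable $\xi$ have a density and finite variance. Suppose that an optimal two-means split has threshold $0$, gain $G$ and smaller mass $p$. Then $\Pr(|\xi|\le\gamma)\le p\,\varphi(16\gamma/\sqrt G)$ for all $\gamma>0$.*

*Proof.* The centers are $\pm\Delta/2$, and $G=p(1-p)\Delta^2$. If $\gamma>\Delta/16$, then $p(16\gamma)^2/G\ge1$ and the claim holds.

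Let $\gamma\le\Delta/16$. Let $a$ and $a'$ be the masses of the positive and negative clusters. Suppose that $(0,\gamma]$ has mass $m>0$ and conditional mean $z$. Note that $m<a$. Moving this interval to the negative cluster changes the cost by

$$\frac{a'm}{a'+m}\Big(\frac\Delta2+z\Big)^2-\frac{am}{a-m}\Big(\frac\Delta2-z\Big)^2 .$$

This is nonnegative by optimality, so

$$\frac{a'}{a'+m}\cdot\frac{a-m}a\ge\Big(\frac{\Delta-2\gamma}{\Delta+2\gamma}\Big)^2\ge1-\frac{8\gamma}\Delta .$$

Both factors on the left are at most one. Hence $m\le8a\gamma/\Delta$ and $m\le16a'\gamma/\Delta$, which give $m\le16p\gamma/\Delta$. The same bound holds for $[-\gamma,0]$. Since $\Delta\ge2\sqrt G$, the lemma follows. ☐

*Proof of Theorem 4.1.* A variable with density at most $1/\Gamma$ has variance at least $\Gamma^2/12$. Its mean absolute deviation from the median is at least $\Gamma/4$, so its median split has gain at least $\Gamma^2/16$. That split also has soft margin at least $\Gamma/2$. Below, $\Gamma=\Gamma(A)$ and $\lambda_1=\lambda_1(\mu_A)$.

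(i) The chosen split has soft margin at least $\Gamma/4$, and $p_A\ge\alpha$.

(ii) The optimal gain is at least $\Gamma^2/16$. The normal of the split is parallel to the difference of the centroids, so projecting onto it preserves the gain. No split of the projection has a larger gain. Lemma 4.1 therefore applies.

(iii) Let $\xi$ be the centered principal coordinate. Some component of $\mu_A$, of weight $\rho$, gives $\xi$ a second moment $r^2$ with $\rho r^2\ge\lambda_1/K$. By (F2) and the Paley–Zygmund inequality, one of the events $\{\xi\ge r/2\}$ and $\{\xi\le-r/2\}$ has $\mu_A$-mass at least $c\rho$. Splitting off that event has gain at least $c\rho r^2\ge c\Gamma^2/K$. The optimal threshold does at least as well, and Lemma 4.1 applies.

(iv) By (F1), $\mu_A(|\xi_A|\le\gamma)\le2\gamma/\tau_A$. Since $\tau_A^2\ge\eta\Gamma^2/12$, the first assertion follows.

Now let $\xi=\langle w,X\rangle+b$ minimize the *MM* objective, and let $v=\|w\|\tau_A$ be its standard deviation. Let $\zeta$ be the principal coordinate, normalized to median zero and variance one. We claim that, for a large constant $L$, the feasible function $\xi'=Lv\zeta$ has no larger hinge loss than $\xi$.

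Balance and Chebyshev's inequality give $\mathbb E|\xi|\le2v/\sqrt\alpha$, and (F1) gives $\Pr(|\zeta|\ge\frac14)\ge\frac12$. If $v\le\sqrt\alpha/4$, the claim follows from

$$\mathbb E\min(1,|\xi|)\le2v/\sqrt\alpha\le\tfrac12\min(1,Lv/4)\le\mathbb E\min(1,|\xi'|).$$

If $v>\sqrt\alpha/4$, the loss of $\xi$ is at least $c/v$ by (3), while that of $\xi'$ is at most $1/(Lv)$ by (F1). This proves the claim. Minimality then forces $\|w\|\le Lv/\sqrt{\lambda_1}$, that is, $\tau_A\ge\sqrt{\lambda_1}/L$.

Finiteness is clear for the balanced rules. In (ii) and (iii), Lemma 3.1 bounds the gain away from zero at nodes of mass at least $e^{-\ell}$. By Hölder's inequality, the gain at such a node is at most $C(p_Ae^\ell\,\mathbb E\|X\|^4)^{1/2}$. So $p_A$ is bounded away from zero, and the tree is finite. ☐

The *MM\**-tree is balanced and has depth $O(\ell)$. The lower bound of Theorem 3.1 is thus attained, up to $CK^{C}$, within the class of balanced trees. On mixtures we claim no comparable depth bound for rules (ii) and (iii). The negative entries of Table 1 come from two examples.

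**Proposition 4.1.** *Fix $\ell$ satisfying (C2). For $K=1$, the kd-tree and the RP-tree with $\omega$-balanced thresholds can have expected miss probability at least $ce^{-\ell}\sqrt D$ times the optimum. For $K=2$ and $D=2$, the ratio for the median PA-tree is unbounded.*

*Proof.* Take $\mu=\mathcal N(0,vv^\top+I/D)$ with $v=(1,\dots,1)/\sqrt D$, and let $\sigma\le D^{-1/2}$. Every coordinate has variance $2/D$. A random direction has variance at most $4/D$ with probability at least $1/2$. By (3), the root alone causes a miss with probability at least $c\sigma\sqrt D$. On the other hand, (1) gives $W\le e^\ell$.

For the second claim, mix $\mathcal N(0,\mathrm{diag}(4,\epsilon^2))$ and $\mathcal N(0,\mathrm{diag}(\epsilon^2,1))$ equally, and let $\sigma=\epsilon$. The median *PA* split is $x_1=0$. It runs along the second component and causes a miss with probability at least $1/8$. The optimum is at most $C\epsilon e^\ell$, which tends to zero with $\epsilon$. ☐

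## 5 Distance error of the principal-axis tree

We now let the query be a fresh sample, with no planted neighbor. In this section $\mu$ is log-concave, and constants may also depend on $\eta$.

**Theorem 5.1.** *Let $\mu$ be log-concave, $0<\eta\le1$ and $0<\delta<1/2$. Consider a tree $T$ and a set $S$ of $n$ points with the following conditions:*

*(D1) $T$ is $\omega$-balanced, and $\tau_A^2\ge\eta\lambda_1(\mu_A)$ at every internal node.*

*(D2) Every leaf has mass at least $2\log(1/\delta)/n$.*

*(D3) A designated set of at least $n/2$ points of $S$ is drawn i.i.d. from $\mu$, independently of $T$.*

*Let $q\sim\mu$ be independent of $(S,T)$. With probability at least $1-4\delta$, Algorithm 1 returns a point $\hat x$ with*
$$\|q-\hat x\|\le e^{C/\delta}\min_{x\in S}\|q-x\|.$$

For fixed $\delta$, the leaves may hold a constant expected number of points. The expected query time is then $O(D\log n)$ and the space is linear.

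*Proof.* Put $V(t)=\sum_j\min(\lambda_j,t^2)$. Extend $T$ indefinitely by median *PA* splits. For $t>0$, let $B$ be the first node on the path of $q$ with $\lambda_1(\mu_B)\le t^2$. Put $h=\log(1/\mu(B))$, with $h=\infty$ if there is no such node. By Lemma 3.1, $h\ge h_0:=R(C_1t)$ for some $C_1\ge1$.

*The mass of $B$.* Suppose that $t<\sqrt{\lambda_1}$, since otherwise $h=0$. Also stop all paths at a fixed depth exceeding $h_0/\alpha$, and let $h'\ge h_0$ be the resulting value of $h$.

Consider $\sum t/\tau_A$ along one path. By Lemma 3.1 and the argument for (4), the nodes with $h_A\le h_0-\alpha$ contribute at most $CtW(h_0)\le CN(t)$. There are at most $1+(h'-h_0)/\alpha$ other internal nodes, and each has $\tau_A\ge t\sqrt\eta$. The sum is therefore at most $C(N(t)+h'-h_0)$.

Apply Theorem 3.2 with $u=\epsilon t$ for a small constant $\epsilon$. This gives

$$\mathbb E(h'-h_0)\le R(\epsilon t)-R(C_1t)+\tfrac12\big(N(t)+\mathbb E(h'-h_0)\big).$$

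We have $R(\epsilon t)-R(C_1t)\le N(\epsilon t)\log(C_1/\epsilon)$. Letting the depth grow therefore yields $\mathbb E(h-h_0)\le C_2N(\epsilon t)$. By Markov's inequality and (1), $h\le R(\epsilon te^{-C_2/\delta})$ with probability at least $1-\delta$.

Define $\ell$ by $e^{-\ell}=2\log(1/\delta)/n$, and choose $t=s(\ell)e^{C_2/\delta}/\epsilon$. Then $\mu(B)\ge e^{-\ell}$ with probability at least $1-\delta$.

*The returned point.* Let $B'$ be the smaller of $B$ and the leaf of $T$ containing $q$. When $\mu(B)\ge e^{-\ell}$, the node $B'$ contains a designated point with probability at least $1-\delta$. Given $B'$, the first such point, if it exists, is an independent copy of $q$.

The law of total variance gives $\mathbb E\operatorname{tr}\mathrm{Cov}(\mu_{B'})\le\mathbb E\operatorname{tr}\mathrm{Cov}(\mu_B)$. The right side is at most $V(t)$, because the average variance along the $j$th eigenvector of $\mathrm{Cov}(\mu)$ is at most both $t^2$ and $\lambda_j$. By Markov's inequality, $\|q-\hat x\|^2\le2V(t)/\delta$ with probability at least $1-3\delta$.

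*The nearest neighbor.* Put $u=s(\log n)$ and $a_j=\min(\lambda_j,u^2)$, and work in the eigenbasis. The $a_j$ are nonincreasing, and they are constant for $j\le N(u)$. By Abel summation, $\|q-x\|^2\le\theta V(u)$ implies

$$\sum_{j\le r}(q_j-x_j)^2/a_j\le\theta r\qquad\text{for some }r\ge N(u)\ge1 .$$

For fixed $x$ and $r$, this ellipsoid has volume at most $(C\theta)^{r/2}\prod_{j\le r}\sqrt{a_j}$. By (F3), its probability is at most

$$(C\theta)^{r/2}\prod_{j\le r}\sqrt{a_j/\lambda_j}=(C\theta)^{r/2}/n .$$

Sum over $r$ and over $x\in S$, with $\theta=c\delta^2$. With probability at least $1-\delta$, every $x\in S$ satisfies $\|q-x\|^2>c\delta^2V(u)$.

Finally, (1) gives $1\le t/u\le2\log(1/\delta)e^{C_2/\delta}/\epsilon$. Since $V(t)\le(t/u)^2V(u)$, the theorem follows. ☐

Condition (D1) does not require knowledge of $\mu$. The next result is proved in Appendix B.

**Proposition 5.1.** *Build the PA-tree from $m$ i.i.d. samples of a log-concave $\mu$, using empirical covariances and medians. Keep at least $C(D+\log m)^5$ samples in every leaf. With probability at least $1-2/m$, the tree satisfies (D1) with absolute constants $\omega$ and $\eta$, and the mass of every node is within a factor of three of its empirical mass.*

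On this event, Theorem 3.1(b) applies to the sample-built tree, for stored points outside the training set. Theorem 5.1 applies for $\delta\ge1/n$ when the tree is trained on half of an i.i.d. data set.

## 6 Conclusions and future directions

For noisy queries on log-concave data, the ranking observed in [1] has an explanation. The *PA*-, *2M*- and *MM*-trees are optimal up to constants against every balanced BSP-tree, and the *kd*- and *RP*-trees are not. On mixtures the threshold matters as well. Replacing the median by the two-means threshold reduces the ratio of the *PA*-tree from unbounded to $K^{O(1)}$.

Several questions remain open. We have not optimized the exponent of $K$, or addressed the cost of computing optimal *2M*, *MM* and *MM\** splits. Our finite-sample result covers only the *PA*-tree on one log-concave component. It would also be valuable to know whether the same trees minimize, up to constants, the probability of missing the exact neighbor of an independent query.

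## A Proof of Theorem 3.2

All constants in this appendix are absolute. We first reveal the leading principal coordinates of $X$ with noise, which accounts for the term $R$. We then identify the leaf by binary questions.

The difficulty is that conditioning can create new directions of large variance. We remove them with extra questions, and count these by following the conditional covariance, in the spirit of stochastic localization [17]. This requires a dimension-free bound on the effect of one answer.

**Lemma A.1.** *Let $U$ be a log-concave random vector. Let $J$ be any $\{0,1\}$-valued variable on the same probability space, with $\Pr(J=1)=p\le1/2$. Then*
$$\log\det\mathrm{Cov}(U)-\mathbb E\log\det\mathrm{Cov}(U\mid J)\le C\sqrt p .$$

*Proof.* Assume $p>0$. By affine invariance, take $U$ to have mean zero and identity covariance. Let $m_j$ and $\Sigma_j$ be its mean and covariance given $J=j$. Since $\mathbb E(\Sigma_J+m_Jm_J^\top)=I$, the left side equals

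$$\mathbb E\|m_J\|^2+\mathbb E\,\Psi(\Sigma_J),\qquad \Psi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma .$$

Let $P$ be a mean-zero polynomial in $U$ of degree at most two. Hölder's inequality and (F2) give

$$|\mathbb E[P\mid J=1]|\le Cp^{-1/16}\|P\|_{L^2},\qquad|\mathbb E[P\mid J=0]|\le Cp^{15/16}\|P\|_{L^2}.$$

Apply this to linear functions and, using (F4), to $\langle MU,U\rangle-\operatorname{tr}M$. We obtain

$$\|m_1\|^2+\|\Sigma_1-I\|_F\le Cp^{-1/8},\qquad\|m_0\|+\|\Sigma_0-I\|_F\le Cp^{15/16}.$$

Given $J=j$, each one-dimensional marginal has density at most $1/\Pr(J=j)$ by (F1). So $\Sigma_1\succeq p^2I/12$ and $\Sigma_0\succeq I/48$.

If $x_0\le1/48$ and $x\ge x_0$, then $x-1-\log x\le C\log(1/x_0)(x-1)^2$. Hence $p\Psi(\Sigma_1)\le Cp^{3/4}\log(12/p^2)$ and $\Psi(\Sigma_0)\le Cp^{15/8}$. Every term is $O(\sqrt p)$. ☐

*Proof of Theorem 3.2.* It suffices to prove

$$H_\nu(T)\le R(t)+CN(t)+C\sum_A\nu(A)\min(1,t/\tau_A)\tag{7}$$

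for all $t>0$. The theorem then follows from (1) with $t=e^Cu$. By scaling, take $t=1$.

Let $E$ be spanned by the $k=N(1)$ leading eigenvectors. A subscript on $X$ denotes orthogonal projection. Let $Y$ be $X_E$ plus an independent standard Gaussian vector in $E$, and let $L$ be the leaf containing $X$. The Gaussian maximum-entropy bound gives

$$H_\nu(T)\le I(X;Y)+H(L\mid Y)\le R(1)+k+H(L\mid Y).\tag{8}$$

**Step 1: the covariance given $Y$.** We construct subspaces $F=F(Y)$ such that, for an absolute constant $b$,

$$\mathrm{Cov}(X_{F^\perp}\mid Y)\preceq bI,\qquad\mathbb E\log\det\big(I+\mathrm{Cov}(X_F\mid Y)\big)\le17k.\tag{9}$$

If $k=0$, take $F=\{0\}$. Otherwise let $g$ be the density of $Y$, and fix $y$. Let $\beta_1,\dots,\beta_r$ be the eigenvalues of $\mathrm{Cov}(X_{E^\perp}\mid Y=y)$ that exceed $b$, and let $Q$ be the span of their eigenvectors.

Regard $Q$ as fixed, and let $f$ be the log-concave density of $(Y,X_Q)$. For any point $(y',z')$,

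$$\sup g\ \ge\ 2^{-r}\!\int f\Big(\frac{y+y'}2,\frac{z+z'}2\Big)dz\ \ge\ 2^{-r}\sqrt{f(y',z')}\int\sqrt{f(y,z)}\,dz .$$

By Jensen's inequality, the last integral is at least $\sqrt{g(y)}\exp\big(\frac12\mathrm{Ent}(X_Q\mid Y=y)\big)$. Since $\mathrm{Cov}(X_Q)\preceq I$, (F3) gives

$$\log\sup f\ge-\mathrm{Ent}(Y)-\mathrm{Ent}(X_Q)\ge\log\sup g-k-Cr .$$

Put $d(y)=k+\log(\sup g/g(y))$. Taking the supremum over $(y',z')$ shows that $\mathrm{Ent}(X_Q\mid Y=y)\le d(y)+Cr$. By (F3) again, $\sum_j\log\beta_j\le2d(y)+C_1r$, where $C_1$ does not depend on $b$.

Choose $b=\max(2,e^{2C_1})$. Then $C_1r\le\frac12\sum_j\log\beta_j$, and so

$$\sum_j\log(1+\beta_j)\le2\sum_j\log\beta_j\le8d(y).$$

This bound is trivial if $r=0$. Also $\mathbb E\,d(Y)\le2k$ by (F3).

Take $F=E\oplus Q$. The first part of (9) holds by construction. By Fischer's determinant inequality, the log-determinant in (9) is at most $\operatorname{tr}\mathrm{Cov}(X_E\mid Y)+8d(Y)$. The trace has expectation at most $\mathbb E\|X_E-Y\|^2=k$. This proves (9).

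**Step 2: the questions.** Fix $Y=y$ and a constant $\theta\ge1$, to be chosen below. The *current law* is the law of $X$ given $Y=y$ and the answers so far. Until a leaf is reached, ask the first applicable question from this list.

1. If the current covariance of $X_F$ has an eigenvalue above $\theta$, ask on which side of its current median $X$ lies along the top eigenvector.
2. If the same holds for $X_{F^\perp}$, ask the corresponding question there.
3. Otherwise ask for the sign of $\xi_A(X)$ at the current node $A$, and descend.

Every question is a halfspace, so the current law stays log-concave. For now, stop after a fixed finite number of questions. Given $y$, let $a_1$ and $a_2$ be the expected numbers of questions of types 1 and 2. Let $a_3$ be the expected sum of $\sqrt p$ over questions of type 3, where $p$ is the current probability of the less likely answer.

*Type 1.* Let $\Sigma$ be the current covariance of $X_F$. By the law of total covariance and concavity, $\log\det(I+\Sigma)$ is a nonnegative supermartingale.

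Consider a type 1 question along a unit eigenvector $w$ with eigenvalue $\lambda>\theta$. It moves the mean of $X_F$ by $\pm v$, where $\langle v,w\rangle^2\ge\lambda/16$ by (F1). The expected new covariance is $\Sigma-vv^\top$. The expected decrease of the supermartingale is therefore at least

$$-\log\big(1-v^\top(I+\Sigma)^{-1}v\big)\ge\frac{\lambda}{16(1+\lambda)}\ge\frac1{32}.$$

By (9), $\mathbb Ea_1\le Ck$.

*Type 2.* Let $m,\Sigma$ be the initial mean and covariance of $X_{F^\perp}$ given $y$, and let $m',\Sigma'$ be the final ones. The current mean is a martingale, and each type 2 question moves it by at least $\sqrt\theta/4$. Using (9), the law of total covariance and $1-x\le-\log x$, we get

$$\begin{aligned}\frac{\theta a_2}{16}\le\mathbb E\|m'-m\|^2&\le b\,\mathbb E\|\Sigma^{-1/2}(m'-m)\|^2\\&=b\,\mathbb E\operatorname{tr}(I-\Sigma^{-1}\Sigma')\le b\,\mathbb E\log\frac{\det\Sigma}{\det\Sigma'} .\end{aligned}$$

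Lemma A.1, applied at each question, bounds the last expectation by $C_2(a_1+a_2+a_3)$, with $C_2\ge1$. Choosing $\theta=32bC_2$ gives $a_2\le a_1+a_3$.

*Type 3.* When the question of node $A$ is asked, $\xi_A$ has current standard deviation at most $\rho=\sqrt{2\theta}$. Let $z$ be its current mean. By (F1), $p\le e^{1-|z|/\rho}$. The current mean of $|\xi_A|$ is at most $|z|+\rho$, so Jensen's inequality gives

$$\sqrt p\le e\cdot\mathbb E_{\mathrm{current}}\,e^{-|\xi_A(X)|/2\rho}.$$

This question is asked at most once, and only when $X\in A$. Averaging over $Y$ and the answers, and then using (F1) for $\nu_A$, gives

$$\mathbb Ea_3\le e\sum_A\int_Ae^{-|\xi_A|/2\rho}\,d\nu\le e\sum_A\nu(A)\min(1,4\rho/\tau_A).$$

**Step 3: conclusion.** These bounds do not depend on the limit placed on the number of questions. Without that limit, the process therefore ends almost surely, and its answers determine $L$.

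An answer whose less likely value has probability $p$ has entropy at most $\min(1,2\sqrt p)$. By the chain rule,

$$H(L\mid Y)\le\mathbb E(a_1+a_2+2a_3)\le Ck+C\sum_A\nu(A)\min(1,1/\tau_A).$$

Together with (8), this proves (7). ☐

## B Proof of Proposition 5.1

Let $\hat\mu$ be the empirical distribution, let $f$ be the density of $\mu$, and put $\Lambda=C(D+\log m)$.

**Masses.** Nodes, and their intersections with slabs or halfspaces, are intersections of $O(\log m)$ halfspaces. On $2m$ points, the logarithm of the growth function of this class is $O(D\log^2m)$. The relative Vapnik–Chervonenkis inequalities [18] then show that, with probability at least $1-1/m$, every set in the class satisfies

$$\hat\mu\le2\mu+\epsilon,\qquad\mu\le2\hat\mu+\epsilon,\qquad\epsilon=CD\log^2m/m .$$

By the assumption on leaf sizes, every node has $\hat\mu(A)\ge\epsilon\Lambda^2$. Its true and empirical masses are thus within a factor of three, which also gives balance. Moreover, every slab or halfspace $J$ satisfies

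$$\hat\mu_A(J)\le6\mu_A(J)+\Lambda^{-2}.\tag{10}$$

**Outliers.** Midpoint log-concavity gives $\mathbb E\sqrt{\sup f/f(X)}\le2^D$. Hence, with probability at least $1-1/m$, every sample $x$ has $f(x)\ge e^{-a}\sup f$, where $a=2D+4\log m$.

Take such an $x$ in a node $A$, and put $\theta=1/(D+a)$. The map $y\mapsto(1-\theta)y+\theta x$ sends $A$ into itself. It multiplies the $\mu$-mass of any set by at least $(1-\theta)^De^{-a\theta}\ge e^{-2}$.

Let $\zeta$ be any affine function with mean zero and variance one under $\mu_A$. The set $A\cap\{\zeta\ge-2\}$ has $\mu_A$-mass at least $3/4$, and its image lies in $\{\zeta\ge\theta\zeta(x)-2\}$. Chebyshev's inequality gives $\theta\zeta(x)\le C$. Applying the same argument to $-\zeta$, we get $|\zeta(x)|\le\Lambda$.

**Covariances.** By (10) and (F1), the empirical second moment of $\zeta$ in $A$ is at most

$$\int_0^\Lambda2r\,(6e^{1-r}+2\Lambda^{-2})\,dr\le C.$$

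By the same two bounds, any interval of length $1/24$ contains at most half of the empirical values of $\zeta$. Its empirical variance is therefore at least $c$. It follows that

$$c\,\mathrm{Cov}(\mu_A)\preceq\mathrm{Cov}(\hat\mu_A)\preceq C\,\mathrm{Cov}(\mu_A)$$

at every node. The empirical principal axis thus has true variance at least $(c/C)\lambda_1(\mu_A)$, which completes the proof of (D1). ☐
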